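# The Number and Quality of Local Maxima of Gaussian Bilinear Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A bilinear program becomes a linear program when either block of variables is fixed. The cutting plane algorithm of Konno [10] exploits this by 'mountain climbing': it alternates between the two linear programs, tries a simultaneous pivot in both blocks, and stops at an ε-locally maximum pair of vertices. For unfavorable data such pairs can be numerous and arbitrarily poor, yet no experiment in [10] met more than six. We ask how many there can be, and how poor the worst of them can be, when an adversary chooses the constraints and the objective coefficients are independent standard normal variables.

Call a polytope *inscribed* if its vertices are equidistant from the origin. Examples are the cube $[-1,1]^n$ and the 0–1 polytopes of assignments, spanning trees and $k$-subsets. We obtain the following answers.

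(a) Let both polytopes be inscribed in unit spheres, and let the expected optimal value tend to infinity. With probability tending to one, *every* locally maximum pair attains at least the fraction $1-1/\sqrt2-o(1)$ of the global maximum. If both polytopes are also symmetric about the origin, the constant improves from $0.2928\ldots$ to $0.3405\ldots$. Both constants are best possible, even for pairs which pass Konno's pivot test with $\varepsilon=0$.

(b) If one of two polytopes in $R^n$ is inscribed, the expected number of locally maximum pairs is at most an explicit constant asymptotic to $2^{n-1/2}$, however many constraints there are. This constant is best possible. If neither is inscribed, the bound holds with an extra factor $e(1+n\log\Lambda)$, where $\Lambda$ is the ratio of the extreme vertex norms of one polytope, and the logarithm cannot be removed. In both cases the origin is assumed not to be a vertex.

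These statements concern the polytopes before any cut is added, and they do not bound the running time.

The earlier results known to us treat particular feasible regions. The closest is [5], where both polytopes describe $k$-subsets with $k$ fixed, and a typical local maximum is shown to attain $1/\sqrt2$ of the optimum; see also [9]. Simplices correspond to random games with a common payoff [14]. Quadratic forms on the vertices of a cube are treated in [1], by a formula which is a forerunner of our Theorem 2.1, and polynomials on two spheres in [3] and [13]. The average case analysis in [11] counts pivots for programs of rank one or two.

Section 2 derives an exact formula for the expected number of pairs at each level and deduces (b). Section 3 proves the guarantees in (a). Section 4 constructs the extremal examples.

## 2. Definitions and the Number of Locally Maximum Pairs

Let $X_i\subset R^{n_i}$, $i=1,2$, be polytopes whose vertex sets $V_i$ do not contain the origin. We consider

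$$\max\ \phi(x,y)=x^TCy\qquad\text{s.t. } x\in X_1,\ y\in X_2, \tag{2.1}$$

where $C$ has independent standard normal entries. Standard normal linear terms are covered by passing to $\{1\}\times X_i$, since the corner entry of the enlarged matrix only adds a constant to $\phi$. This operation keeps a polytope inscribed, though not symmetric.

**Definition 2.1.** A pair $(x,y)\in V_1\times V_2$ is *locally maximum* if $x$ maximizes $\phi(\cdot,y)$ on $X_1$ and $y$ maximizes $\phi(x,\cdot)$ on $X_2$. It is *pivot-stable* if, in addition, $\phi(x',y')\le\phi(x,y)$ for all vertices $x'$ adjacent to $x$ and $y'$ adjacent to $y$.

Every ε-locally maximum pair in the sense of [10] is locally maximum. Every pivot-stable pair, taken with optimal bases, is ε-locally maximum for all $\varepsilon\ge0$. We write $\nu$ for the expected number of locally maximum pairs.

Let $\gamma$ be the standard normal density and let $\hat x=x/|x|$. For a standard normal vector $g\in R^{n_i}$, the linear program $\max\{g^Tx\mid x\in X_i\}$ almost surely has a unique optimal vertex $x(g)$. Put

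$$T_i=g^Tx(g)/|x(g)| .$$

For $x\in V_i$, let $N(x)$ be the cone of cost vectors for which $x$ is optimal, let $\xi_x$ be standard normal in $x^\perp$, and define

$$p_x(t)=P\{t\hat x+\xi_x\in N(x)\},\qquad A_i(t)=\sum_{x\in V_i}p_x(t),\qquad f_i=\gamma A_i .$$

Conditioning on $g^T\hat x$ for each $x$ shows that $f_i$ is a density of $T_i$.

**Theorem 2.1.** For a Borel set $J$, the expected number of locally maximum pairs with $\phi(\hat x,\hat y)\in J$ is

$$\int_J\rho(t)\,dt,\qquad\text{where }\ \rho=\frac{f_1f_2}{\gamma}=\gamma A_1A_2 . \tag{2.2}$$

*Proof.* Fix $(x,y)\in V_1\times V_2$, put $t=\hat x^TC\hat y$, and write $C\hat y=t\hat x+\xi$ and $C^T\hat x=t\hat y+\xi'$. Take orthonormal bases beginning with $\hat x$ and $\hat y$. In these bases $t$, $\xi$ and $\xi'$ are the corner entry, the rest of the first column, and the rest of the first row of a standard normal matrix. Hence they are independent.

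The pair is locally maximum exactly when $C\hat y\in N(x)$ and $C^T\hat x\in N(y)$. Given $t$, this has probability $p_x(t)p_y(t)$. Integrate over $t\in J$ and sum over all pairs. ||

Thus the bilinear question is reduced to two separate linear programs with random costs.

**Lemma 2.2.**

(i) $A_i(\lambda t)\le\lambda^{n_i-1}A_i(t)$ for all real $t$ and $\lambda\ge1$.

(ii) If $X_i$ is inscribed, then $A_i$ is nondecreasing.

*Proof.* Since $N(x)$ is a cone, $p_x(\lambda t)=P\{t\hat x+\xi_x/\lambda\in N(x)\}$. The density of $\xi_x/\lambda$ is at most $\lambda^{n_i-1}$ times that of $\xi_x$, which gives (i). If $X_i$ is inscribed, then $\hat x\in N(x)$ by the Cauchy–Schwarz inequality. Adding a positive multiple of $\hat x$ therefore preserves membership in the convex cone $N(x)$, which gives (ii). ||

**Theorem 2.3.** Let

$$B(n_1,n_2)=\frac{2\sqrt\pi\ \Gamma\big((n_1+n_2-1)/2\big)}{\Gamma(n_1/2)\,\Gamma(n_2/2)} .$$

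(i) If $X_1$ is inscribed, then $\nu\le B(n_1,n_2)$. No smaller constant is valid, even if both polytopes are inscribed.

(ii) In general, $\nu\le e(1+n\log\Lambda)B(n_1,n_2)$, where $n=\max(n_1,n_2)$ and $\Lambda=\max\{|x|/|x'| : x,x'\in V_1\}$.

*Proof.* (i) Let $\chi_m$ be the density of the norm of a standard normal vector in $R^m$. The function $\chi_m/\gamma$ vanishes for $t<0$ and is a positive multiple of $t^{m-1}$ for $t>0$, so it is nondecreasing. So is $A_1=f_1/\gamma$. Using $T_i\le|g|$ first for $i=2$ and then for $i=1$, we get

$$\nu=\int\frac{f_1}{\gamma}\,f_2\ \le\ \int\frac{f_1}{\gamma}\,\chi_{n_2}\ =\ \int f_1\,\frac{\chi_{n_2}}{\gamma}\ \le\ \int\frac{\chi_{n_1}\chi_{n_2}}{\gamma}=B(n_1,n_2).$$

Write $T_i=|g|S_i$. The factor $S_i$ depends only on $g/|g|$ and is independent of $|g|$. If $V_i$ runs through finer and finer nets of the unit sphere, then $S_i\to1$ uniformly. Hence $f_i(t)=E[\chi_{n_i}(t/S_i)/S_i]\to\chi_{n_i}(t)$ almost everywhere, and $\nu\to B(n_1,n_2)$ by Fatou's lemma and the upper bound.

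(ii) Divide $V_1$ into at most $1+n\log\Lambda$ classes, within each of which the norms differ by a factor of at most $e^{1/n}$. A locally maximum pair $(x,y)$ remains so when $X_1$ is replaced by the convex hull of the class of $x$. It therefore suffices to prove $\nu\le eB(n_1,n_2)$ when $\Lambda\le e^{1/n}$.

Let $R$ have density $\chi_{n_1}$ and put $K(s)=EA_2(Rs)$, so that $\nu=EA_2(T_1)=EK(S_1)$. For $\lambda\ge1$,

$$K(\lambda s)\le\lambda^nK(s),\qquad K(s/\lambda)\le\lambda^nK(s).$$

The first inequality follows from Lemma 2.2(i). The second holds because the density of $R/\lambda$ is at most $\lambda^{n_1}$ times that of $R$.

Let $\hat S$ be the analogue of $S_1$ for the inscribed polytope $\operatorname{conv}\{\hat x\mid x\in V_1\}$, with the same $g$. If $x$ and $\hat x'$ are the two optimal vertices, then $S_1\le\hat S$ and $|x|S_1\ge|x'|\hat S$. Thus $1/\Lambda\le S_1/\hat S\le\Lambda$ almost surely. It follows that $\nu\le eEK(\hat S)$, and (i) completes the proof. ||

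Stirling's formula gives $B(n,n)\sim2^{n-1/2}$. For rational constraints, $\log\Lambda$ is bounded by a polynomial in the length of the data.

## 3. Values of Locally Maximum Pairs

From now on, unless stated otherwise, all vertices are unit vectors. Then $T_i=h_i(g)$, where $h_i(g)=\max\{g^Tx\mid x\in X_i\}$. Define the widths

$$w_i=ET_i\ge0,\qquad w=w_1+w_2 .$$

Let $\phi_{\rm opt}$ be the optimal value of (2.1), and let $\phi_{\min}$ be the smallest value of a locally maximum pair.

We will use Gaussian concentration [6]. A 1-Lipschitz function of a standard normal vector has variance at most one, and it exceeds its mean by $r\ge0$ with probability at most $e^{-r^2/2}$. The same bound holds for deviations below the mean. This applies to $T_i$ and to $\phi_{\rm opt}$. The next lemma is the classical estimate of Chevet and Gordon.

**Lemma 3.1.** $w/2\le E\phi_{\rm opt}\le w$.

*Proof.* Fixing a vertex of one polytope gives $E\phi_{\rm opt}\ge\max(w_1,w_2)$. For two pairs of vertices put $a=x^Tx'$ and $b=y^Ty'$. Then

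$$E\big(\phi(x,y)-\phi(x',y')\big)^2=2-2ab\le(2-2a)+(2-2b).$$

The right side is the mean squared increment of $g^Tx+g'^Ty$, with $g,g'$ independent and standard normal. By the Sudakov–Fernique inequality [6], a centered Gaussian process with smaller increments has a smaller expected maximum. ||

In particular, $w\to\infty$ exactly when the expected optimal value tends to infinity.

**Lemma 3.2.** Let $P_i(t)=P\{t\le T_i\le t+1\}$. For $\tau\ge0$,

$$P\{\phi_{\min}\le\tau\}\le19(\tau+2)^3\sup_{0\le t\le\tau}e^{t^2/2}P_1(t)P_2(t). \tag{3.1}$$

*Proof.* Let $t\ge0$. On $[t,\,t+1/(1+t)]$ we have $\gamma\ge\gamma(t)/e$ and, by Lemma 2.2(ii), $A_i\ge A_i(t)$. Hence $f_i(t)\le e(1+t)P_i(t)$. Since $\sqrt{2\pi}\,e^2<19$, this gives

$$\rho(t)\le19(1+t)^2e^{t^2/2}P_1(t)P_2(t).$$

Monotonicity also gives $\int_{-\infty}^0\rho\le A_1(0)A_2(0)/2\le2\rho(0)$. By Theorem 2.1, the probability in question is at most $\int_{-\infty}^\tau\rho\le(\tau+2)\sup_{[0,\tau]}\rho$. ||

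For symmetric polytopes the lower tail of $T_i$ is much lighter than concentration shows. Estimates of this type were derived in [12] from the work of Cordero-Erausquelin, Fradelizi and Maurey [7]. We need a precise exponent, and we obtain it from the following inequality of [7]. If a probability measure $\mu$ has density proportional to $\exp(-|g|^2/2-U(g))$ with $U$ convex and even, then

$$\operatorname{Var}_\mu F\le\tfrac12E_\mu|\nabla F|^2\quad\text{for every smooth even }F\in L^2(\mu). \tag{3.2}$$

For $s>0$ define

$$G_s(v)=v^2\log(v/s)-\tfrac12(v^2-s^2)\quad(v\ge s),\qquad G_s(v)=0\quad(0\le v\le s).$$

This function is convex, since its derivative $2v\max\{0,\log(v/s)\}$ is nondecreasing.

**Lemma 3.3.** If $X_i=-X_i$, then $P\{T_i\le s\}\le\exp(-G_s(w_i))$.

*Proof.* Write $h=h_i$, which is a seminorm, and $n=n_i$. For $\lambda\ge0$ let $q=|g|^2+\lambda h^2$, let $\mu$ have density proportional to $e^{-q/2}$, and put $M(\lambda)=E_\mu h^2$.

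If $F$ is homogeneous of degree $d\ge0$, then $\int Fe^{-rq/2}=r^{-(n+d)/2}\int Fe^{-q/2}$. Differentiation at $r=1$ gives $E_\mu(Fq)=(n+d)E_\mu F$. Consequently

$$E_\mu q=n,\qquad\operatorname{Var}_\mu q=2n,\qquad\operatorname{Cov}_\mu(h^2,q)=2M .$$

Now take $F=h^2-|g|^2=(1+\lambda)h^2-q$. Almost everywhere $|\nabla h|=1$ and $g^T\nabla h=h$, so that

$$|\nabla F|^2=4(|g|^2-h^2)=4\big(q-(1+\lambda)h^2\big).$$

Inequality (3.2) applies to this $F$ and $\mu$: smooth $h$ by an even mollifier and pass to the limit by dominated convergence. It reads

$$(1+\lambda)^2\operatorname{Var}_\mu h^2-4(1+\lambda)M+2n\le2n-2(1+\lambda)M .$$

Therefore $M'=-\frac12\operatorname{Var}_\mu h^2\ge-M/(1+\lambda)$, and $(1+\lambda)M(\lambda)\ge M(0)\ge w_i^2$.

The function $Z(\lambda)=E\exp(-\lambda T_i^2/2)$ satisfies $(\log Z)'=-M/2$, so $Z(\lambda)\le(1+\lambda)^{-w_i^2/2}$. By Markov's inequality,

$$P\{T_i\le s\}\le e^{\lambda s^2/2}(1+\lambda)^{-w_i^2/2}.$$

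If $w_i>s$, choose $1+\lambda=w_i^2/s^2$. Otherwise there is nothing to prove. ||

Define the concave function

$$H(\beta)=1-2\beta^2+\log(4\beta^2),\qquad\beta>0 .$$

Let $\kappa_1=1-1/\sqrt2$, and let $\kappa_2=0.3405\ldots$ be the root of $H$ in $(0,1/2)$.

**Theorem 3.4.** There is an absolute constant $w_0$ with the following property. If $X_1$ and $X_2$ are inscribed in unit spheres and $w\ge w_0$, then

$$P\{\phi_{\min}\le\kappa w-5\}\le e^{-w}$$

holds with $\kappa=\kappa_1$. If both polytopes are symmetric about the origin, it holds with $\kappa=\kappa_2$. In either case, for each $\eta>0$,

$$P\{\phi_{\min}/\phi_{\rm opt}\ge\kappa-\eta\}\to1\quad\text{as }w\to\infty,$$

uniformly over the dimensions and the polytopes.

*Proof.* Put $\tau=\kappa w-5$, which is positive for large $w$. For the tail bound it suffices to show that the supremum in (3.1) is at most $e^{-3w/2}$. Let $0\le t\le\tau$.

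First let $\kappa=\kappa_1$. The interval $[t,t+1]$ is at distance at least $|t-w_i|-1$ from $w_i$, and $|t-w_i|\le w$. Concentration gives $P_i(t)\le\exp(-(t-w_i)^2/2+w)$. Hence

$$e^{t^2/2}P_1(t)P_2(t)\le\exp\Big(w_1w_2-\tfrac12(w-t)^2+2w\Big).$$

We have $w_1w_2\le w^2/4$ and $w-t\ge w/\sqrt2+5$. The exponent is thus at most $(2-5/\sqrt2)w<-3w/2$.

In the symmetric case put $s=\tau+1=\beta w$, where $\beta=\kappa_2-4/w\in(0,1/2)$. By Lemma 3.3 and the convexity of $G_s$,

$$e^{t^2/2}P_1(t)P_2(t)\le\exp\big(s^2/2-2G_s(w/2)\big)=\exp\big(w^2H(\beta)/4\big).$$

Since $H$ is concave and $H'(\kappa_2)=2/\kappa_2-4\kappa_2>4$, we have $H(\beta)\le-16/w$. The right side is therefore at most $e^{-4w}$.

Finally, Lemma 3.1 and concentration give $\phi_{\rm opt}\le w+\sqrt{2w}$ with probability at least $1-e^{-w}$. This yields the statement about the ratio. ||

The theorem covers all locally maximum pairs at once. It therefore applies to mountain climbing from any starting pair, even one chosen with knowledge of $C$.

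## 4. Extremal Examples

We now show that the pivot test improves neither constant of Theorem 3.4. 'With high probability' means with probability tending to one along the sequence of examples.

In the first example, the vertices which lead to a high value all lie near one direction $e_0$. Among many poor pairs, there is one at which this direction looks unattractive in both blocks.

**Theorem 4.1.** For every $\eta>0$ there is a sequence of pairs of inscribed polytopes, with $w\to\infty$, such that with high probability some pivot-stable pair has value at most $(\kappa_1+\eta)\phi_{\rm opt}$.

*Proof.* Fix $0<\theta<\theta'<1/\sqrt2$. Let $k\to\infty$ and put

$$a=\sqrt{2\log k},\quad b=(1+\theta)a,\quad k'=\lfloor e^{kb^2/2}\rfloor,\quad\delta=a^{-4}.$$

*Step 1. The polytopes.* Take orthonormal vectors $e_0,e_1,\dots,e_k,e'_1,\dots,e'_{k'},z$. Let $V$ consist of $e_1,\dots,e_k$ and the vectors

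$$s_l=\sqrt{1-1/k}\;e_0+e'_l/\sqrt k,\qquad l=1,\dots,k'.$$

Let $X_1=\operatorname{conv}V$. Let $X_2$ be the convex hull of $V$ and the unit vectors

$$y^\pm(v,v')=(1-\delta)v+\delta v'\pm\sqrt{\delta(1-\delta)}\,|v-v'|\,z,\qquad v,v'\in V,\ v\ne v' .$$

Both polytopes contain $e_1,\dots,e_k$, so $w\to\infty$. Inner products within $V$ are nonnegative. Hence the coefficient of $z$ is at most $\zeta_0=\sqrt{2\delta(1-\delta)}$ in absolute value, with equality when $v=e_j$.

For $1\le j\le k$, every vertex $y\ne e_j$ of $X_2$ can thus be written

$$y=e_j+\sum_{v\in V\setminus\{e_j\}}c_v(v-e_j)+\zeta z,\qquad c_v\ge0,\quad\sum c_v\ge\delta,\quad|\zeta|\le\zeta_0 . \tag{4.1}$$

So $y-e_j$ lies in the cone generated by the vectors $y^\pm(e_j,v)-e_j=\delta(v-e_j)\pm\zeta_0z$. Every edge at $e_j$ must follow one of these generators, and a ray from $e_j$ meets the sphere in at most one further point. Hence all vertices adjacent to $e_j$ have the form $y^\pm(e_j,v)$.

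*Step 2. The optimal value.* Choose $l$ to maximize $\phi(e'_l,e_0)$ and $l'$ to maximize $\phi(e_0,e'_{l'})$. With high probability both maxima are $(1+o(1))\sqrt{2\log k'}=(1+o(1))b\sqrt k$. The entries $\phi(e_0,e_0)$ and $\phi(e'_l,e'_{l'})$ are still standard normal. Hence, with high probability,

$$\phi_{\rm opt}\ge\phi(s_l,s_{l'})=(2+o(1))b . \tag{4.2}$$

Each of $\max_ig^Te_i$ and $\max_lg^Ts_l$ has mean at most $b$ and variance at most one, so $w_1\le b+2$. Apply concentration, and Lemma 3.1 for the pair $(X_1,X_1)$, to $\pm C$. Since $1+\theta<2$, with high probability

$$|\phi(v,v')|\le4a,\qquad|\phi(v,z)|\le4a\qquad\text{for all }v,v'\in V. \tag{4.3}$$

*Step 3. A poor pair.* Let $u$ be the level which a standard normal variable exceeds with probability $1/(k\log k)$. Then $u\sim a$. In the block $(\phi(e_i,e_j))_{1\le i,j\le k}$, call an entry *isolated* if it lies in $[u+1,u+2]$ and all other entries in its row and column are at most $u$.

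The number of entries in $[u+1,u+2]$ is binomial with mean $m=k^{1-o(1)}$. The expected number of these which are not isolated is at most $2m/\log k$. With high probability there are therefore at least $m/2$ isolated entries, and they occupy distinct rows and columns.

For an isolated position $(i,j)$ consider the conditions

$$\phi(e_0,e_j)\le-\theta'a,\qquad\phi(e_i,e_0)\le-\theta'a,\qquad|\phi(e_i,z)|\le\sqrt\delta/2,$$

$$\max_l\phi(e'_l,e_j)\le b\sqrt k,\qquad\max_l\phi(e_i,e'_l)\le b\sqrt k .$$

The first two have probability $k^{-\theta'^2-o(1)}$ each, and the third has probability $k^{-o(1)}$. The last two have probability at least $1/2$ each, by a union bound. Over all isolated positions, these conditions involve disjoint sets of entries outside the block, so they are independent given the block. Since $2\theta'^2<1$, with high probability some isolated position satisfies all five. Fix it and put $\phi_0=\phi(e_i,e_j)$, so that $\phi_0\sim a$.

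*Step 4. Stability.* Both $\phi(s_l,e_j)$ and $\phi(e_i,s_l)$ are at most $(1+\theta-\theta'+o(1))a$, which is less than $u$ for large $k$. Thus, for $v\in V$,

$$\phi(v,e_j)\le\phi_0-1\quad(v\ne e_i),\qquad\phi(e_i,v)\le\phi_0-1\quad(v\ne e_j).$$

By (4.1), every vertex $y\ne e_j$ of $X_2$ satisfies $\phi(e_i,y)\le\phi_0-\delta+\zeta_0\sqrt\delta/2<\phi_0$. So $(e_i,e_j)$ is locally maximum. If $v\neq e_i$ and $y$ is adjacent to $e_j$, then Step 1 and (4.3) give

$$\phi(v,y)\le\phi(v,e_j)+8a\delta+4a\zeta_0\le\phi_0-1+o(1).$$

The pair is therefore pivot-stable. By (4.2), $\phi_0/\phi_{\rm opt}\le1/(2+2\theta)+o(1)$, and $1/(2+2\theta)\to\kappa_1$ as $\theta\to1/\sqrt2$. ||

If pivot-stability is not required, the same proof works with $X_2=X_1$. Up to isometry and scale, $V$ consists of incidence vectors of $k$-element sets: $k$ disjoint sets, and $k'$ further sets sharing $k-1$ elements. Thus $\kappa_1$ is already the best constant for locally maximum pairs on inscribed 0–1 polytopes.

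The assumption of equal norms cannot simply be dropped from Theorem 3.4. For $X_1=X_2=\operatorname{conv}\{e_1,\dots,e_k,ke_0\}$, Step 3 yields a locally maximum pair of value about $a$. On the other hand $\phi_{\rm opt}\ge k^2\phi(e_0,e_0)$, and the right side exceeds $k$ with probability tending to $1/2$.

The second example approximates two balls. A critical point of a smooth problem can split into many local optima under fine discretization. This effect was studied in [8] for the equilibria of convex bodies.

**Theorem 4.2.** Let $\kappa_2<\beta<1$. There are symmetric inscribed polytopes $X_1,X_2\subset R^n$, with $w\to\infty$ as $n\to\infty$, such that with high probability at least $\exp(n(H(\beta)-o(1)))$ pivot-stable pairs have value $(\beta+o(1))\phi_{\rm opt}$.

*Proof.* Note that $H(\beta)>0$, by concavity and $H(1)>0$.

*Step 1. The spectrum.* The eigenvalues $\mu_1,\dots,\mu_n$ of $W=CC^T$ are almost surely positive and distinct. Let $\mu$ be the one nearest to $4\beta^2n$, let $v$ be a corresponding unit eigenvector, and put

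$$D=\prod_{\mu_j\ne\mu}|1-\mu_j/\mu| .$$

Let $Z$ have the semicircle law on $[-2,2]$. We use three classical facts [2], [4]. The empirical law of the $\mu_j/n$ converges in probability to the law of $Z^2$; the largest $\mu_j/n$ converges in probability to $4$; and $E\log|r-Z|=r^2/4-1/2$ for $|r|\le2$. They give $\mu/n\to4\beta^2$ and

$$E\log|1-Z^2/(4\beta^2)|=2\beta^2-1-\log(4\beta^2)=-H(\beta).$$

Bound each logarithm in $\log D$ from above by $\max(\log,-L)$, let $n\to\infty$, and then let $L\to\infty$. We obtain, with high probability,

$$D\le\exp\big(-n(H(\beta)-o(1))\big). \tag{4.4}$$

*Step 2. The first polytope.* Keep $n\ge2$ and $C$ fixed. Let $X_1=\operatorname{conv}\{\pm u_1,\dots,\pm u_M\}$, where the $u_l$ are independent and uniform on the unit sphere, and let $M\to\infty$. Let $\sigma(r)$ be the uniform measure of the unit vectors within distance $r$ of a given one. Choose $r$ so that $M\sigma(r)=1/n$; then $r\to0$.

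The map $\Psi(u)=Wu/|Wu|$ fixes $v$. If a unit vector $u$ near $v$ has projection $\xi$ on $v^\perp$, then

$$\Psi(u)-u=(W/\mu-I)\xi+O(|\xi|^2).$$

The linear part is invertible on $v^\perp$, with determinant $\pm D$. Hence the set of unit vectors

$$\Omega=\{u:\ |u-v|<\sqrt r,\ |\Psi(u)-u|<r\}$$

has measure $(1+o(1))\sigma(r)/D$. The number of $u_l$ in $\Omega$ is binomial with mean $m\to1/(nD)$.

Call $u_l\in\Omega$ *good* if no other vertex of $X_1$ is within distance $r$ of $\Psi(u_l)$. Given $u_l\in\Omega$, this fails with probability at most $2M\sigma(r)=2/n$. By Chebyshev's inequality, fewer than $3m/4$ points fall in $\Omega$ with probability at most $16/m$. By Markov's inequality, more than $m/4$ of them fail to be good with probability at most $8/n$. Therefore

$$\liminf_{M\to\infty}P\{\text{at least }1/(3nD)\text{ points are good}\mid C\}\ge1-16nD-8/n . \tag{4.5}$$

A good point $u_l$ is the unique vertex nearest to $\Psi(u_l)$. It is thus the unique maximizer of $\phi(\cdot,\bar y_l)$ on $X_1$, where $\bar y_l=C^Tu_l/|C^Tu_l|$. Moreover, as $M\to\infty$, $|C^Tu|\to\sqrt\mu$ uniformly on $\Omega$, and $\max_{x\in X_1}|C^Tx|\to\max_j\sqrt{\mu_j}$ in probability.

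*Step 3. The second polytope.* Keep $X_1$ fixed as well, and let $X_2$ run through a fixed sequence of symmetric inscribed polytopes converging to the unit ball. The longest edge of $X_2$ tends to zero, because the midpoint of an edge of length $\ell$ is a boundary point of norm $\sqrt{1-\ell^2/4}$.

For a good $u_l$, a vertex $y_l$ maximizing $\phi(u_l,\cdot)$ converges to $\bar y_l$, and so do all its neighbors. Eventually $\phi(x',y')<\phi(u_l,y_l)$ for every vertex $x'\ne u_l$ and every $y'$ equal or adjacent to $y_l$. The pair $(u_l,y_l)$ is then pivot-stable. Its value tends to $|C^Tu_l|$, while $\phi_{\rm opt}$ tends to $\max_{x\in X_1}|C^Tx|$.

*Step 4. Choice independent of $C$.* By (4.4), (4.5) and Fatou's lemma, we can choose first $M=M(n)$ and then $X_2=X_2(n)$ so that the following holds with high probability over $C$ and the $u_l$. There are at least $1/(3nD)$ pivot-stable pairs with values within $1$ of $\sqrt\mu=(2\beta+o(1))\sqrt n$, and $\phi_{\rm opt}=(2+o(1))\sqrt n$. By Fubini's theorem we may fix the $u_l$ so that this holds with high probability over $C$ alone. Lemma 3.1 and concentration show that $w\to\infty$. ||

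Letting $\beta$ decrease to $\kappa_2$ proves that $\kappa_2$ is best possible. Taking $\beta=1/\sqrt2$, where $H(\beta)=\log2$, gives $2^{n-o(n)}$ pivot-stable pairs. So the exponential rate in Theorem 2.3(i) is attained with high probability, and by pairs at which augmented mountain climbing halts.

Our last example shows that the logarithm in Theorem 2.3(ii) is needed even in the plane.

**Proposition 4.3.** For every $a>0$ there is a polygon $X_1=X_2\subset R^2$, not inscribed, with $\log\Lambda=a\pi/2$ and $\nu\ge a/50$.

*Proof.* Take the convex hull of a fine subdivision of the spiral $z(\theta)=e^{a\theta}(\cos\theta,\sin\theta)$, $0\le\theta\le\pi/2$. With probability $1/4$, the polar angle of $g$ is $\theta_0-\arctan a$ for some $\theta_0\in(0,\pi/2)$. In that case the derivative of $g^Tz(\theta)$ has the sign of $\sin(\theta_0-\theta)$, so the optimal vertex is a subdivision point next to $z(\theta_0)$.

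If the subdivision is fine enough, $S_1$ is then so close to $(1+a^2)^{-1/2}$ that $0<S_1<1/a$. Hence

$$P\{0\le T_1\le1/a\}\ge\tfrac14P\{|g|\le1\}>0.098 .$$

By (2.2) and the Cauchy–Schwarz inequality,

$$\nu\ge\sqrt{2\pi}\int_0^{1/a}f_1^2\ge\sqrt{2\pi}\,(0.098)^2a>a/50 .\qquad ||$$

For a numerical comparison, take two unit simplices in $R^n$. Here $f_i=n\Phi^{n-1}\gamma$, with $\Phi$ the normal distribution function, and (2.2) returns the elementary value $\nu=n^2/(2n-1)$. The table sets this against the supremum of $\nu$ over all inscribed polytopes.

| $n$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Two simplices | 1.33 | 1.80 | 2.29 | 2.78 | 3.27 | 5.26 |
| $B(n,n)$ | $\pi$ | 6 | 11.8 | 23.3 | 46.4 | 734 |
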